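\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\MM}{\mathbb M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\Pool}{\mathfrak P}
\newcommand{\Vr}{V^{\mathrm r}}
\newcommand{\bE}{\overline{\mathbb E}}
\newcommand{\bP}{\overline{\mathbb P}}
\newcommand{\bM}{\overline M}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\tr}{tr}
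\DeclareMathOperator{\Int}{Int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{The Value of Randomization in McKean--Vlasov Control\\ with Counting Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In McKean--Vlasov control with counting observations, all agents that have not yet seen an arrival must take the same action. We determine what this restriction costs, relative to privately randomized policies, when the total base rate $\Lambda$ of the observations is large. We assume a deterministic initial state, a compact action set, bounded smooth coefficients that depend on the law through a Hilbert-valued moment, and intensities that differ from their base rates by a smooth term of at most square-root order. The loss is then $O(1/\Lambda)$. Up to an error $O((\log\Lambda/\Lambda)^{3/2})$, the restriction is equivalent to a penalty given by an optimal coupling of an initial Hamiltonian with an exponential time. If the Hamiltonian is quadratic and nearly optimal randomized policies have a common limiting law of interior initial actions, this law alone determines the leading constant: a fair split between $\pm1$ costs $(\log2-\frac12)/\Lambda$. We compute the constant for a variance-feedback example of Xiong and Yang with an added Poisson clock. We also show that a large total intensity alone does not make the loss vanish.
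\end{abstract}

\section{Introduction}

In a mean-field control problem, an observation has two uses. It tells an agent about its hidden state, and it allows identical agents to behave differently. The second use matters when the planner wants to divide the population between several tasks. A Brownian observation makes such a division possible after an arbitrarily short time. A counting observation does not: at every time, a positive fraction of the agents has seen nothing, and these agents must act alike. We ask how much would be gained by giving each agent a private coin.

The question arises from the model of \citet{XY}. They prove a maximum principle for McKean--Vlasov jump-diffusions whose controls are predictable functions of counting observations, with intensities that may vanish. In their example, the variance of past actions improves later observations, but no variance can be created while the early channel is silent. Their activation threshold is computed under a coercivity condition. We shall see that, when the reverse strict inequality holds, a coin carrying no information improves on their benchmark.

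When controls may depend on an idiosyncratic Brownian motion, strong and weak formulations have the same value under standard continuity assumptions \citep{Lacker,DPT}. \citet{Ruda} proves a related invariance under restriction of the available noise and gives a counterexample with a discontinuous cost. In discrete time, randomization can be necessary \citep{MP,BK}. Privately randomized policies also arise in limits of large decentralized teams \citep{SSY}. These works decide whether randomization matters. To our knowledge, neither a rate nor a constant is known for its value under counting observations. The closest result in form is that of \citet{ZO}, who find the leading cost of holding actions fixed in finite-state, single-agent jump control by a second optimization over optimal actions.

In this paper, we compare the value $V$ over observation-predictable controls with the value $\Vr$ over randomized policies. The initial state is deterministic and the action set $U$ is compact. The coefficients are bounded, and smooth in the state and in a Hilbert-valued moment of its law. The intensities are $c_k+\sqrt{c_k}\,h_k$ with $h_k$ bounded and smooth, and $\Lambda=\sum_kc_k$. These conditions require more smoothness than those of \citet{XY}, but no convexity of $U$ and no differentiability in the control. The diffusion and the jumps may be controlled and degenerate.

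Each outcome of the coin has its own Hamiltonian at time zero. Let $e^\gamma(a)$ be the excess of this random Hamiltonian at $a\in U$ over its minimum, under the randomized policy $\gamma$. We introduce the \emph{pooling cost}
\[
\Pool(e)=\inf\EE\int_0^\chi e(a(s))\dd s ,
\]
where the infimum is over deterministic paths $a$ and over couplings of $e$ with a unit exponential variable $\chi$. The path is the common action of the waiting agents. The coupling is the order in which roles are assigned to the agents that see an arrival. Theorem~\ref{thm:main} states that, for large $\Lambda$ and uniformly over the models just described,
\[
V=\inf_{\gamma\in\cU_\delta}\Bigl\{J(\gamma)+\frac{\Pool(e^\gamma)}{\Lambda}\Bigr\}+O(\delta^{3/2}),
\qquad \delta=\frac{3\log\Lambda}{\Lambda}.
\]
Here $J$ is the cost, and $\cU_\delta$ is a class of randomized policies that ignore arrivals up to time $\delta$ and achieve $\Vr$ within the same error. Corollary~\ref{cor:clock} identifies the limit of $\Lambda(V-\Vr)$ when a fast uninformative channel is added to a fixed model, without assuming that optimal policies exist or are unique. Theorem~\ref{thm:quadratic} treats quadratic Hamiltonians and allows fast informative channels. If the initial actions of nearly optimal policies have a common limiting law $\mu$ carried by $\Int U$, it expresses the limit through $\mu$ alone. Proposition~\ref{prop:values} evaluates this constant for several laws and gives sharp bounds.

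Two ingredients of the proof are classical. An atomless observation can replace a coin, as in the purification results of \citet{DWW} and \citet{AKRRW}. A short change of control is priced by a Hamiltonian, as in \citet{Peng}, after a linearization in the law of the kind used in \citet{CD}. The additional difficulty is that the first arrival occurs on the same time scale as the loss, while its law depends on the control and on the hidden state. We show that the early observations can be replaced by simulated ones at a cost of smaller order.

Finally, we give three examples. The first realizes the constant of every compactly supported law $\mu$. The second adds a clock to the zero-activation benchmark of \citet{XY} beyond its coercivity threshold. There the constant is explicit, and it is attained by an asymmetric division of the population. The third shows that $V-\Vr$ can stay bounded away from zero as the total intensity grows, if the square-root condition is dropped.

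Section~\ref{sec:model} sets up the model and proves that a coin is useless after the first arrival. Section~\ref{sec:short} contains the short-time estimates, Section~\ref{sec:main} the main theorems, and Section~\ref{sec:examples} the examples.

\section{Model and purification}\label{sec:model}

\subsection{Preliminaries}

Fix $T>0$, $x_0\in\R^d$, a compact metric space $U$ and a separable real Hilbert space $\HH$. The following objects are independent under a reference probability $\QQ$: a Brownian motion $W$, a compensated Poisson random measure $\widetilde N$ with intensity $\nu(\mathrm dy)\dd t$ on a standard Borel space $E$, and Poisson processes $Y_0,\ldots,Y_n$ with rates $c_0\ge0$ and $c_1,\ldots,c_n\ge1$. The channel $Y_0$ is an optional \emph{clock}, whose intensity will remain constant. Put
\[
\Lambda=\sum_{k=0}^nc_k,\qquad B_k(t)=\frac{Y_k(t)-c_kt}{\sqrt{c_k}}\quad(1\le k\le n),
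\]
and let $\tau$ be the first arrival time of $Y=(Y_0,\ldots,Y_n)$. We use three classes of policies.

\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item A \emph{pure policy} is a $U$-valued Borel function $\pi(t,Y)$ that depends only on the arrivals strictly before $t$. These are the controls of \citet{XY}.
\item A \emph{randomized policy} $\gamma$ is a jointly Borel family $(\gamma_z)$ of pure policies, indexed by a standard Borel probability space that may depend on $\gamma$. A \emph{label} $\xi$ is drawn from this space independently of the noises, and the control is $u_t=\gamma_\xi(t,Y)$.
\item For $0\le\delta\le T$, the class $\cU_\delta$ consists of the randomized policies that use neither the clock nor the arrivals in $(0,\delta]$. For such a policy and $t\le\delta$, we write $\gamma_z(t)$ for the deterministic action of label $z$.
\end{enumerate}

The state $X$, the likelihood $M$ and the mean field $m$ solve
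\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
\mathrm dX_t&=b(t,X_t,m_t,u_t)\dd t+\sigma(t,X_t,m_t,u_t)\dd W_t
+\int_E\eta(t,X_{t-},m_t,u_t,y)\widetilde N(\mathrm dy,\mathrm dt),\\
\mathrm dM_t&=M_{t-}\sum_{k=1}^nh_k(t,X_{t-},m_t,u_t)\dd B_k(t),\\
m_t&=\EE[M_t\varphi(X_t)],\qquad X_0=x_0,\quad M_0=1,
\end{aligned}\right.
\end{equation}
where $\varphi:\R^d\to\HH$. We write $\bar m=\varphi(x_0)$. The cost is
\[
J(\gamma)=\EE\Bigl[\int_0^TM_tf(t,X_t,m_t,u_t)\dd t+M_T\Phi(X_T,m_T)\Bigr].
\]
Its infima over pure and over randomized policies are $V$ and $\Vr$, so that $\Vr\le V$.

\begin{assumption}\label{ass:main}
The coefficients are Borel, and continuous in $u$. There are a constant $K$ and a Borel function $\varrho:E\to[0,1]$ with $\int\varrho^2\dd\nu\le K$ such that the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The maps $b,\sigma,\eta,h_k,f,\Phi,\varphi$ are four times continuously Fr\'echet differentiable in $(x,m)$. They and these derivatives are bounded by $K$, or by $K\varrho(y)$ in the case of $\eta$.
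\item The values of $b,\sigma,f$ at times $t$ and $0$ differ by at most $K\sqrt t$, and those of $\eta$ by at most $K\varrho(y)\sqrt t$.
\item The intensities $\lambda_k=c_k+\sqrt{c_k}\,h_k$, $1\le k\le n$, are nonnegative.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. Unless stated otherwise, constants $C$ and $O(\cdot)$ terms depend only on $K$, $T$, $n$ and the dimensions of $X$ and $W$. In particular, they do not depend on the policy or on the rates $c_k$.

Under the physical probability $\PP^\gamma=M_T\QQ$, the channel $Y_k$ has intensity $\lambda_k$, and $(\xi,Y_0,W,\widetilde N)$ keeps its law. A bounded smooth intensity, which may vanish, corresponds to $c_k=1$ and $h_k=\lambda_k-1$. Letting $c_k\to\infty$ with $h_k$ fixed is the diffusion scaling: the observed process $B_k$ has physical drift $h_k$ and noise of order one.

\subsection{Well-posedness and stability}

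Let $\MM$ be the Banach space of bounded Borel maps $[0,T]\to\HH$ with the supremum norm. On $\MM\times\R$, and on $\MM$ by taking $r=0$, we use
\[
\|(m,r)\|_\infty=\sup_t|m_t|+|r|,\qquad
\|(m,r)\|_2^2=\int_0^T|m_t|^2\dd t+|m_T|^2+r^2 .
\]
Given $m\in\MM$, solve the first two equations of \eqref{eq:system} from $X_s=x$ and $M_s=1$. Define the random output and its mean by
\begin{gather*}
\Xi_s^\gamma(x,m)=\Bigl(\bigl(\ind_{\{t\ge s\}}M_t\varphi(X_t)\bigr)_{t\le T},\ \int_s^TM_tf(t,X_t,m_t,u_t)\dd t+M_T\Phi(X_T,m_T)\Bigr),\\
G_s^\gamma(x,m)=\EE\,\Xi_s^\gamma(x,m).
\end{gather*}
We abbreviate $G^\gamma(m)=G_0^\gamma(x_0,m)=(F^\gamma(m),L^\gamma(m))$. Note that $G^\gamma$ is the average of the maps $G^{\gamma_z}$ over the label.

If two controls have the same path on an event $A\in\sigma(\xi,Y)$, their outputs agree on $A$. For $X$, this is pathwise uniqueness given $(\xi,Y)$. For $M$, it then follows from the product formula for a stochastic exponential.

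\begin{lemma}\label{lem:frozen}
The map $G_s^\gamma:\R^d\times\MM\to\MM\times\R$ is three times Fr\'echet differentiable. It and these derivatives are bounded by $C$. The supremum norms of $\Xi_s^\gamma$ and of its first two $x$-derivatives have fourth moments at most $C$. Moreover,
\begin{equation}\label{eq:volterra}
|F^\gamma(m)_t-F^\gamma(m')_t|^2\le C\int_0^t|m_r-m'_r|^2\dd r,\qquad
|L^\gamma(m)-L^\gamma(m')|\le C\|m-m'\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
For $p\ge2$, Kunita's inequality \citep{Kunita} gives
\[
\EE\sup_{r\le t}\Bigl|\int_0^r\psi\dd B_k\Bigr|^p\le C_p\bigl(T^{p/2-1}+c_k^{1-p/2}\bigr)\EE\int_0^t|\psi_r|^p\dd r ,
\]
uniformly in $c_k\ge1$. Hence $\sup_tM_t$ has bounded moments of all orders.

Under $\QQ$, the control process does not depend on $(x,m)$. Differentiate the equations along unit directions of $\R^d\times\MM$. Each derivative of $X$ of order at most three solves a linear equation with bounded coefficients. Its free terms are bounded multilinear expressions in the directions and in derivatives of lower order. The same holds for $M$, with free terms involving the derivatives of $X$ and lower-order derivatives of $M$. Induction and Gronwall's inequality bound all moments of their suprema, uniformly over the directions. The same estimates apply to Taylor remainders, because the coefficients have four bounded derivatives. This proves the first assertions.

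Let $(X,M)$ and $(X',M')$ correspond to $m$ and $m'$. The state and the likelihood have zero covariation. Therefore It\^o's formula shows that $\psi(t)=\EE[|M_t-M_t'|^2+M_t^2|X_t-X_t'|^2]$ satisfies
\[
\psi(t)\le C\int_0^t\bigl(\psi(r)+|m_r-m_r'|^2\bigr)\dd r .
\]
Gronwall's inequality gives \eqref{eq:volterra}.
\end{proof}

By \eqref{eq:volterra}, an iterate of $F^\gamma$ is a contraction of $\MM$. Its fixed point $m^\gamma$ gives the unique solution of \eqref{eq:system}, and $J(\gamma)=L^\gamma(m^\gamma)$. It\^o's formula for $M\varphi(X)$ also yields
\begin{equation}\label{eq:start}
|F^\gamma(m)_t-\bar m|\le Ct\qquad\text{for every }m\in\MM .
\end{equation}

\begin{lemma}\label{lem:stability}
For randomized policies $\gamma,\gamma'$, let $\Delta=G^{\gamma'}(m^\gamma)-G^\gamma(m^\gamma)$. Then
\[
|J(\gamma')-J(\gamma)|\le C\|\Delta\|_2,\qquad \|m^{\gamma'}-m^\gamma\|_\infty\le C\|\Delta\|_\infty .
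\]
\end{lemma}

\begin{proof}
Write $m=m^\gamma$ and $m'=m^{\gamma'}$. The fixed-point equations give
\[
\bigl(m'-m,\ J(\gamma')-J(\gamma)\bigr)=G^{\gamma'}(m')-G^{\gamma'}(m)+\Delta .
\]
Thus $|m'_t-m_t|^2\le2|\Delta_t|^2+C\int_0^t|m'_r-m_r|^2\dd r$. Gronwall's inequality gives $|m'_t-m_t|^2\le2|\Delta_t|^2+C\|\Delta\|_2^2$. Both claims follow from this and \eqref{eq:volterra}.
\end{proof}

\subsection{Randomization after the first arrival}

Call a randomized policy \emph{delayed} if there is a deterministic path $\alpha$, its \emph{waiting path}, such that $\gamma_z(t,Y)=\alpha(t)$ for all labels $z$ and all $t\le\tau$. Every pure policy is delayed.

\begin{theorem}\label{thm:purify}
The infimum of $J$ over delayed policies equals $V$.
\end{theorem}

\begin{proof}
Let $\gamma$ be delayed, and evaluate all outputs at $s=0$ and $(x_0,m^\gamma)$. Given $\varepsilon>0$, divide $(0,T]$ into finitely many intervals $I_i$ with $p_i=\QQ(\tau\in I_i)\le\varepsilon$. Draw independent labels $z_i$. Let $\pi$ be the pure policy that follows $\alpha$ up to $\tau$, and then follows $\gamma_{z_i}$ if $\tau\in I_i$. We have
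\[
G^\pi(m^\gamma)=\EE[\Xi^\gamma\ind_{\{\tau>T\}}]+\sum_i\EE[\Xi^{\gamma_{z_i}}\ind_{\{\tau\in I_i\}}].
\]
As a function of the draws, this has mean $G^\gamma(m^\gamma)$, and its summands are independent. By H\"older's inequality and Lemma~\ref{lem:frozen}, the $i$th summand has $\|\cdot\|_2$-norm at most $Cp_i^{3/4}$. Since this norm is Hilbertian, the variance is at most $C\sum_ip_i^{3/2}\le C\sqrt\varepsilon$. By Lemma~\ref{lem:stability}, some draw satisfies $|J(\pi)-J(\gamma)|\le C\varepsilon^{1/4}$.
\end{proof}

\section{Short-time variations}\label{sec:short}

Throughout this section, $0<\delta\le1\wedge T$.

\subsection{The initial Hamiltonian}

The derivative $\partial F^\gamma(m^\gamma)$ inherits the first estimate in \eqref{eq:volterra}. Its Neumann series therefore converges in both norms, with uniform bounds. Define a linear functional on $\MM\times\R$ by
\[
\ell^\gamma(\dot m,r)=r+\partial L^\gamma(m^\gamma)\bigl(I-\partial F^\gamma(m^\gamma)\bigr)^{-1}\dot m .
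\]
It satisfies $|\ell^\gamma(\cdot)|\le C\|\cdot\|_2$. The function
\[
\Theta_z^\gamma(x)=\ell^\gamma G_0^{\gamma_z}(x,m^\gamma)
\]
is the cost of an agent with label $z$ and initial state $x$, including its effect on the population.

Let $b_0(a),\sigma_0(a),\eta_0(a,y),f_0(a)$ be the coefficients at $(0,x_0,\bar m,a)$. The generator at the initial point is
\begin{align*}
\cA^a\theta={}&b_0(a)\cdot\nabla\theta(x_0)+\tfrac12\tr\bigl(\sigma_0(a)\sigma_0(a)^\top\nabla^2\theta(x_0)\bigr)\\
&+\int_E\bigl[\theta(x_0+\eta_0(a,y))-\theta(x_0)-\eta_0(a,y)\cdot\nabla\theta(x_0)\bigr]\nu(\mathrm dy).
\end{align*}
It obeys $|\cA^a\theta|\le C\sup(|\nabla\theta|+|\nabla^2\theta|)$. The \emph{initial Hamiltonian} of label $z$ and its \emph{regret} are
\begin{equation}\label{eq:H}
H_z^\gamma(a)=f_0(a)+\cA^a\Theta_z^\gamma,\qquad e_z^\gamma(a)=H_z^\gamma(a)-\min_UH_z^\gamma .
\end{equation}
They are bounded by $C$, Borel in $z$ and continuous in $a$. We write $e^\gamma$ for the random element $e_\xi^\gamma$ of $C(U)$.

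\begin{lemma}\label{lem:linear}
Let $\Delta=G^{\gamma'}-G^\gamma$, and suppose that
\begin{equation}\label{eq:close}
\|\Delta(m)\|_\infty\le C\delta\qquad\text{whenever }\|m-m^\gamma\|_\infty\le\sqrt\delta .
\end{equation}
Then $\|m^{\gamma'}-m^\gamma\|_\infty\le C\delta$, $|\ell^{\gamma'}(\cdot)-\ell^\gamma(\cdot)|\le C\sqrt\delta\,\|\cdot\|_\infty$, and
\[
J(\gamma')-J(\gamma)=\ell^\gamma\Delta(m^\gamma)+O(\delta^{3/2}).
\]
\end{lemma}

\begin{proof}
Write $m=m^\gamma$ and $m'=m^{\gamma'}$. The first bound follows from Lemma~\ref{lem:stability}. The second derivative of $\Delta$ is bounded, so Taylor's formula with increments of size $\sqrt\delta$ gives $\|\partial\Delta(m)\|\le C\sqrt\delta$. Hence $\|\partial G^{\gamma'}(m')-\partial G^\gamma(m)\|\le C\sqrt\delta$, and the resolvent identity gives the second bound. Finally,
\[
\bigl(m'-m,\ J(\gamma')-J(\gamma)\bigr)=G^{\gamma'}(m')-G^\gamma(m)=\Delta(m)+\partial G^\gamma(m)(m'-m)+O(\delta^{3/2})
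\]
in the supremum norm. Solve the first component for $m'-m$ and substitute in the second.
\end{proof}

\subsection{Simulation of the early observations}

Fix a randomized policy $\gamma$ with control $u$. Let $\cG_t$ be generated by $\xi$, the whole clock path, and $Y_1,\ldots,Y_n$ up to time $t$. Define
\[
\bar h_k(t)=h_k(t,x_0,\bar m,u_t),\qquad \mathrm d\bM_t=\bM_{t-}\,\bar h(t)\cdot\mathrm dB_t,\quad\bM_0=1,\qquad \bP=\bM_\delta\QQ .
\]
Under $\bP$, the arrivals up to time $\delta$ are generated as if the state were still $x_0$.

Let $\xi^\flat$ consist of $\xi$, the clock path, and the other arrivals in $(0,\delta]$. Define $\gamma^\flat\in\cU_\delta$ as follows. Its label has the $\bP$-law of $\xi^\flat$. It runs $\gamma$ with the clock and the early arrivals read from this label, and with the true arrivals of $Y_1,\ldots,Y_n$ after time $\delta$. The law of $\xi$ is the same under $\bP$ and $\QQ$. Thus, if $\gamma\in\cU_\delta$, the policy $\gamma^\flat$ is $\gamma$ with a redundant label.

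The true and simulated laws of the early observations can differ by order $\delta$, which is too large for our purpose. The next lemma shows that their difference has a smaller effect on smooth functions of the state.

\begin{lemma}\label{lem:layer}
Let $m\in\MM$ and $\rho=\sup_{t\le\delta}|m_t-\bar m|$. Let $(X,M)$ start from $(x_0,1)$ at time $0$, with the flow $m$. Then
\begin{equation}\label{eq:D}
\EE|M_t-\bM_t|^2\le C\delta(\delta+\rho^2),\qquad t\le\delta .
\end{equation}
If $\theta$ is a $\cG_\delta$-measurable random function, bounded by $C$ together with its first three derivatives, then
\begin{equation}\label{eq:layer}
\EE[M_\delta\theta(X_\delta)]=\bE\Bigl[\theta(x_0)+\int_0^\delta\cA^{u_t}\theta\dd t\Bigr]+O(\delta^{3/2}+\delta^{1/2}\rho).
\end{equation}
\end{lemma}

\begin{proof}
Given $\cG_T$, the control and $\theta$ are deterministic, and the state noises keep their $\QQ$-law. Write $h(t)=h(t,X_{t-},m_t,u_t)$. For $t\le\delta$, boundedness of the coefficients gives
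\[
\EE[|X_t-x_0|^2\mid\cG_T]\le C\delta,\qquad |\EE[X_t-x_0\mid\cG_T]|\le C\delta .
\]
By Taylor's formula,
\begin{equation}\label{eq:hcond}
\EE[|h(t)-\bar h(t)|^2\mid\cG_T]\le C(\delta+\rho^2),\qquad|\EE[h(t)-\bar h(t)\mid\cG_T]|\le C(\delta+\rho).
\end{equation}
The generator at $(t,X_t,m_t,u_t)$, applied to $\theta$, differs from $\cA^{u_t}\theta$ by at most $C(\sqrt t+|X_t-x_0|+\rho)$. Hence Dynkin's formula gives, with a deterministic error bound,
\begin{equation}\label{eq:dynkin}
\EE[\theta(X_\delta)\mid\cG_T]=\theta(x_0)+\int_0^\delta\cA^{u_t}\theta\dd t+O(\delta^{3/2}+\delta\rho).
\end{equation}

The difference $D=M-\bM$ satisfies $\mathrm dD=[D_-h+\bM_-(h-\bar h)]\cdot\mathrm dB$. Since $\bM$ is $\cG_T$-measurable, \eqref{eq:hcond} and Gronwall's inequality prove \eqref{eq:D}. Now write
\[
\EE[M_\delta\theta(X_\delta)]=\EE[\bM_\delta\theta(X_\delta)]+\EE[D_\delta(\theta(X_\delta)-\theta(x_0))]+\EE[D_\delta\theta(x_0)].
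\]
By \eqref{eq:dynkin}, the first term has the form required in \eqref{eq:layer}. By \eqref{eq:D} and the Cauchy--Schwarz inequality, the second is $O(\delta^{3/2}+\delta\rho)$.

For the third term, martingale representation for Poisson processes gives
\[
\theta(x_0)=\EE[\theta(x_0)\mid\cG_0]+\int_0^\delta Z_t\cdot\mathrm dB_t,\qquad\EE\int_0^\delta|Z_t|^2\dd t\le C,
\]
with $Z$ predictable for $(\cG_t)$. Consequently,
\[
\EE[D_\delta\theta(x_0)]=\EE\int_0^\delta Z_t\cdot\bigl(D_th(t)+\bM_t\,\EE[h(t)-\bar h(t)\mid\cG_T]\bigr)\dd t .
\]
By \eqref{eq:D} and the second bound in \eqref{eq:hcond}, its square is at most $C\delta^2(\delta+\rho^2)+C\delta(\delta+\rho)^2$. This proves \eqref{eq:layer}.
\end{proof}

We can now estimate the cost of the simulation, and price any change of the early actions.

\begin{proposition}\label{prop:short}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every randomized policy $\gamma$, we have $|J(\gamma^\flat)-J(\gamma)|\le C\delta^{3/2}$, and \eqref{eq:close} holds with $\gamma'=\gamma^\flat$.
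\item Suppose that $\gamma,\gamma'\in\cU_\delta$ have the same label and coincide on $(\delta,T]$. Then
\begin{equation}\label{eq:spike}
J(\gamma')-J(\gamma)=\EE\int_0^\delta\bigl[e_\xi^\gamma(\gamma'_\xi(t))-e_\xi^\gamma(\gamma_\xi(t))\bigr]\dd t+O(\delta^{3/2}),
\end{equation}
and $\sup_{z,a}|e_z^{\gamma'}(a)-e_z^\gamma(a)|\le C\sqrt\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\pi=\gamma^\flat_{\xi^\flat}$, which is a $\cG_\delta$-measurable random pure policy. Set
\[
\widehat G^\gamma(m)=\Bigl(\bar m\ind_{[0,\delta)},\ \bE\int_0^\delta f_0(u_t)\dd t\Bigr)
+\bE\Bigl[G_\delta^\pi(x_0,m)+\int_0^\delta\cA^{u_t}G_\delta^\pi(\cdot,m)\dd t\Bigr].
\]
By construction, $\widehat G^{\gamma^\flat}=\widehat G^\gamma$. Conditioning at time $\delta$ gives
\begin{equation}\label{eq:flow}
G^\gamma(m)=\Bigl(F^\gamma(m)\ind_{[0,\delta)},\ \EE\int_0^\delta M_tf(t,X_t,m_t,u_t)\dd t\Bigr)+\EE[M_\delta G_\delta^\pi(X_\delta,m)].
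\end{equation}
By \eqref{eq:D} and Assumption~\ref{ass:main}, the early running cost differs from $\bE\int_0^\delta f_0(u_t)\dd t$ by $O(\delta^{3/2}+\delta\rho)$. Apply \eqref{eq:layer} to the cost coordinate of $G_\delta^\pi$, and to each time coordinate paired with a unit vector of $\HH$. Together with \eqref{eq:start}, this shows that
\begin{equation}\label{eq:hat}
G^\gamma(m)-\widehat G^\gamma(m)=
\begin{cases}
O(\delta)&\text{in the coordinates }t<\delta,\\
O(\delta^{3/2}+\delta^{1/2}\rho)&\text{in all other coordinates.}
\end{cases}
\end{equation}
For $m=m^\gamma$, we have $\rho\le C\delta$, so this error is $O(\delta^{3/2})$ in $\|\cdot\|_2$. For $\|m-m^\gamma\|_\infty\le\sqrt\delta$, we have $\rho\le C\sqrt\delta$, so it is $O(\delta)$ in $\|\cdot\|_\infty$. Estimate \eqref{eq:hat} holds for every policy. Using it for $\gamma$ and $\gamma^\flat$, and applying Lemma~\ref{lem:stability}, proves (i).

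In case (ii), $G_\delta^{\gamma'_z}=G_\delta^{\gamma_z}$. Hence $\widehat G^{\gamma'}-\widehat G^\gamma=O(\delta)$, and \eqref{eq:close} follows from \eqref{eq:hat}. Since $\ell^\gamma$ is bounded for $\|\cdot\|_2$, Lemma~\ref{lem:linear} and \eqref{eq:hat} give
\[
J(\gamma')-J(\gamma)=\EE\int_0^\delta\bigl[\widehat H_\xi^\gamma(\gamma'_\xi(t))-\widehat H_\xi^\gamma(\gamma_\xi(t))\bigr]\dd t+O(\delta^{3/2}),
\]
where $\widehat H_z^\gamma(a)=f_0(a)+\cA^a\ell^\gamma G_\delta^{\gamma_z}(\cdot,m^\gamma)$. Lemmas~\ref{lem:frozen} and~\ref{lem:linear} also give $|\widehat H_z^{\gamma'}-\widehat H_z^\gamma|\le C\sqrt\delta$. It remains to prove that $|\widehat H_z^\gamma-H_z^\gamma|\le C\sqrt\delta$ for every $\gamma\in\cU_\delta$.

Use \eqref{eq:flow} for the pure policy $\gamma_z$ and an arbitrary initial state $x$. Up to time $\delta$, the control is deterministic, so the state $X^x$ is a function of $(W,\widetilde N)$. Since $\EE[M_t\mid W,\widetilde N]=1$, the factors $M_t$ with $t\le\delta$ can be removed. The first two $x$-derivatives of the first term in \eqref{eq:flow} are $O(\sqrt\delta)$ in $\|\cdot\|_2$. The second term is $\EE G_\delta^{\gamma_z}(X_\delta^x,m)$. The variables $X_\delta^x-x$, $\nabla X_\delta^x-I$ and $\nabla^2X_\delta^x$ are $O(\sqrt\delta)$ in $L^2$, by their equations. The chain rule and Lemma~\ref{lem:frozen} now show that the first two $x$-derivatives of $G_0^{\gamma_z}-G_\delta^{\gamma_z}$ are $O(\sqrt\delta)$ in $\|\cdot\|_2$, uniformly in $x$. Applying $\cA^a\ell^\gamma$ finishes the proof.
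\end{proof}

\section{The cost of waiting for the first arrival}\label{sec:main}

\subsection{The pooling cost}

For a bounded nonnegative random element $e$ of $C(U)$, define
\begin{equation}\label{eq:pool}
\Pool(e)=\inf\EE\int_0^\chi e(a(s))\dd s,\qquad\Gamma(e)=\min_{a\in U}\EE e(a).
\end{equation}
The infimum is over Borel paths $a:[0,\infty)\to U$ and over couplings of the law of $e$ with a unit exponential variable $\chi$. The functional $\Pool$ is monotone in $e$.

\begin{lemma}\label{lem:pool}
If $e$ and $e'$ are defined on the same space, then
\[
|\Pool(e)-\Pool(e')|\le\bigl(2\,\EE\sup_U|e-e'|^2\bigr)^{1/2}.
\]
If $e\le\bar e$ for a constant $\bar e>0$, then $\Gamma(e)^2/(2\bar e)\le\Pool(e)\le\Gamma(e)$.
\end{lemma}

\begin{proof}
Given a coupling of $e$ and $\chi$, attach $e'$ by its conditional law given $e$. The two integrals in \eqref{eq:pool} differ by at most $\chi\sup_U|e-e'|$, and $\EE\chi^2=2$. This proves the first claim. A constant path and an independent $\chi$ give $\Pool\le\Gamma$. For any path and coupling,
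\[
\EE[e(a(s))\ind_{\{\chi>s\}}]\ge\bigl(\Gamma(e)-\bar e\,\PP(\chi\le s)\bigr)^+\ge(\Gamma(e)-\bar es)^+ .
\]
Integration in $s$ gives the lower bound.
\end{proof}

\subsection{Expansion of the value}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:main}, there are constants $C$ and $\Lambda_0$, independent of the rates $c_0,\ldots,c_n$, with the following property. If $\Lambda\ge\Lambda_0$ and $\delta=3\log\Lambda/\Lambda$, then
\begin{equation}\label{eq:main}
\Bigl|V-\inf_{\gamma\in\cU_\delta}\Bigl\{J(\gamma)+\frac{\Pool(e^\gamma)}\Lambda\Bigr\}\Bigr|\le C\delta^{3/2},
\qquad 0\le\inf_{\gamma\in\cU_\delta}J(\gamma)-\Vr\le C\delta^{3/2}.
\end{equation}
In particular, $0\le V-\Vr\le C/\Lambda$.
\end{theorem}

\begin{proof}
The second estimate is Proposition~\ref{prop:short}(i). The last assertion follows from \eqref{eq:main}, because the regrets are bounded. To prove the first estimate, take $\Lambda_0$ so large that $\Lambda^{-1}\le\delta\le1\wedge T$ and $K\sqrt{n\Lambda}\le\Lambda/2$.

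\emph{The simulated first arrival.} For a Borel path $\alpha:[0,\infty)\to U$, let
\[
A(t)=\Lambda t+\sum_{k=1}^n\sqrt{c_k}\int_0^{t\wedge\delta}h_k(s,x_0,\bar m,\alpha(s))\dd s .
\]
Then $|A'-\Lambda|\le K\sqrt{n\Lambda}$, and so $e^{-A(\delta)}\le\Lambda^{-3/2}$. For a delayed policy with waiting path $\alpha$ and $t\le\delta$, we have $\bM_t=e^{\Lambda t-A(t)}$ on $\{\tau>t\}$. Hence
\begin{equation}\label{eq:survival}
\bP(\tau>t\mid\xi)=e^{-A(t)},\qquad t\le\delta .
\end{equation}
For a unit exponential variable $\chi$, put $\tau_\chi=A^{-1}(\chi)$. Then $\tau_\chi\le2\chi/\Lambda$, $|\chi-\Lambda\tau_\chi|\le C\sqrt\Lambda\,\tau_\chi$ and $\EE(\tau_\chi-\delta)^+=e^{-A(\delta)}/\Lambda$. Thus $\EE|\tau_\chi\wedge\delta-\chi/\Lambda|\le C\Lambda^{-3/2}$. For any regret $e$ and any coupling with $\chi$, it follows that
\begin{equation}\label{eq:rescale}
\EE\int_0^{\tau_\chi\wedge\delta}e(\alpha(t))\dd t=\frac1\Lambda\,\EE\int_0^\chi e(\alpha(s/\Lambda))\dd s+O(\Lambda^{-3/2}).
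\end{equation}

\emph{Upper bound.} Fix $\gamma\in\cU_\delta$. Choose a path $a$ and a coupling that attain $\Pool(e^\gamma)$ within $\delta$. Extend the coupling to $(\xi,\chi)$ by the conditional law of $\xi$ given $e_\xi^\gamma$. Set $\alpha(t)=a(\Lambda t)$. Let $\gamma'\in\cU_\delta$ have label $(\xi,\chi)$, follow $\alpha$ up to time $\tau_\chi\wedge\delta$, and follow $\gamma_\xi$ afterwards. Regard $\gamma$ as a policy with the same enlarged label. Since $e^\gamma\ge0$, \eqref{eq:spike} and \eqref{eq:rescale} give
\[
J(\gamma')\le J(\gamma)+\Pool(e^\gamma)/\Lambda+C\delta^{3/2}.
\]

We implement $\gamma'$ by a delayed policy $\widehat\gamma$ with a uniform label $\upsilon$. Choose a Borel map $z(s,\upsilon)$ whose law, for each $s$, is the conditional law of $\xi$ given $\chi=s$. If $\tau\le\delta$, the policy $\widehat\gamma$ follows $\alpha$ up to $\tau$ and then follows $\gamma_{z(A(\tau),\upsilon)}$. If $\tau>\delta$, it follows $\alpha$ throughout.

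By \eqref{eq:survival}, the labels of $\widehat\gamma^\flat$ and $\gamma'$ can be coupled so that they select the same pure policy, except with probability $e^{-A(\delta)}$. Hence $\|G^{\widehat\gamma^\flat}(m)-G^{\gamma'}(m)\|_\infty\le C\Lambda^{-3/2}$ for all $m$. Theorem~\ref{thm:purify}, Proposition~\ref{prop:short}(i) and Lemma~\ref{lem:stability} yield
\[
V\le J(\widehat\gamma)\le J(\gamma')+C\delta^{3/2}\le J(\gamma)+\Pool(e^\gamma)/\Lambda+C\delta^{3/2}.
\]

\emph{Lower bound.} Let $\pi$ be a pure policy. Extend its waiting path $\alpha$ by a constant after $T$, and put $\gamma=\pi^\flat$. The label of $\gamma$ records the simulated first arrival, still denoted by $\tau$, if this occurs by time $\delta$. Moreover, $\gamma$ follows $\alpha$ up to $\tau\wedge\delta$.

Define $\gamma'\in\cU_\delta$ by replacing the action of label $z$ on $[0,\tau\wedge\delta]$ with a minimizer of $H_z^\gamma$, chosen measurably in $z$. Set $\chi=A(\tau)$ if $\tau\le\delta$. Otherwise, let $\chi$ be $A(\delta)$ plus an independent unit exponential variable. By \eqref{eq:survival}, $\chi$ is unit exponential, and $\tau_\chi\wedge\delta=\tau\wedge\delta$. Therefore \eqref{eq:spike} and \eqref{eq:rescale} give
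\[
J(\gamma)-J(\gamma')=\EE\int_0^{\tau_\chi\wedge\delta}e^\gamma(\alpha(t))\dd t+O(\delta^{3/2})\ge\frac{\Pool(e^\gamma)}\Lambda-C\delta^{3/2}.
\]
By Proposition~\ref{prop:short} and Lemma~\ref{lem:pool}, we have $\Pool(e^\gamma)\ge\Pool(e^{\gamma'})-C\sqrt\delta$ and $J(\pi)\ge J(\gamma)-C\delta^{3/2}$. Hence
\[
J(\pi)\ge J(\gamma')+\Pool(e^{\gamma'})/\Lambda-C\delta^{3/2}.
\]
Taking the infimum over $\pi$ completes the proof.
\end{proof}

Suppose now that only the clock rate varies. The clock path can be moved into the label, so $\Vr=\inf_{\cU_0}J$. For $\gamma\in\cU_0$, neither $J(\gamma)$ nor $e^\gamma$ depends on $c_0$.

\begin{corollary}\label{cor:clock}
Under Assumption~\ref{ass:main}, fix all data except $c_0$. Then
\[
\lim_{c_0\to\infty}c_0(V-\Vr)=\mathfrak c:=\lim_{\varepsilon\downarrow0}\ \inf\bigl\{\Pool(e^\gamma):\gamma\in\cU_0,\ J(\gamma)\le\Vr+\varepsilon\bigr\}.
\]
Moreover, $\mathfrak c=0$ if and only if $\Gamma(e^{\gamma^j})\to0$ along some minimizing sequence $(\gamma^j)$ in $\cU_0$.
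\end{corollary}

\begin{proof}
Denote the inner infimum by $\mathfrak c_\varepsilon$, so that $\mathfrak c_\varepsilon\uparrow\mathfrak c$. Every $\gamma\in\cU_\delta\subset\cU_0$ satisfies
\[
\Lambda(J(\gamma)-\Vr)+\Pool(e^\gamma)\ge\min\{\Lambda\varepsilon,\mathfrak c_\varepsilon\}.
\]
Since $\Lambda/c_0\to1$, Theorem~\ref{thm:main} shows that the lower limit is at least $\mathfrak c$.

For the upper limit, choose $\gamma\in\cU_0$ with $J(\gamma)\le\Vr+\Lambda^{-2}$ and $\Pool(e^\gamma)\le\mathfrak c+\Lambda^{-1}$, and insert $\gamma^\flat$ in \eqref{eq:main}. It suffices to show that $\Pool(e^{\gamma^\flat})-\Pool(e^\gamma)\to0$ as $\delta\to0$, uniformly over $\cU_0$.

By Proposition~\ref{prop:short}(i) and Lemma~\ref{lem:linear}, the flows and the functionals $\ell$ of these two policies differ by $O(\sqrt\delta)$. Let $O_\delta$ be the event that one of $Y_1,\ldots,Y_n$ jumps by time $\delta$. Then $\QQ(O_\delta)\le\delta\sum_{k\ge1}c_k\to0$. Consider a label of $\gamma^\flat$ with first entry $z$ and no early arrival in these channels. Its control agrees with that of $\gamma_z$ outside $O_\delta$. By the moment bounds of Lemma~\ref{lem:frozen}, its regret differs from $e_z^\gamma$ by $O(\sqrt\delta+\QQ(O_\delta)^{1/2})$. The remaining labels have probability $\bP(O_\delta)\le C\QQ(O_\delta)^{1/2}$. Lemma~\ref{lem:pool} gives the required convergence, and also the last assertion.
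\end{proof}

Thus the loss has exact order $1/c_0$ unless, along some minimizing sequence, a single initial action is nearly optimal for most labels.

\subsection{Quadratic Hamiltonians}

Under the next assumption, the constant can be read from the initial actions, without computing $\ell^\gamma$. Constants in this subsection may also depend on $U$.

\begin{assumption}\label{ass:quadratic}
The set $U\subset\R^p$ is compact and convex. The maps $\sigma_0$ and $\eta_0$ do not depend on $a$, and the maps $b_0(a)$ and $f_0(a)-\frac12|a|^2$ are affine.
\end{assumption}

In this case $H_z^\gamma(a)=\frac12|a-\widetilde\zeta_z|^2$ up to a constant, for some $\widetilde\zeta_z\in\R^p$. Its minimizer $\zeta_z^\gamma$ is the projection of $\widetilde\zeta_z$ onto $U$, and
\begin{equation}\label{eq:projection}
e_z^\gamma(a)\ge\tfrac12|a-\zeta_z^\gamma|^2,\qquad\text{with equality if }\zeta_z^\gamma\in\Int U .
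\end{equation}
For a random variable $\zeta$ with law $\mu$ on $U$, write $\Pool(\mu)=\Pool(\frac12|\cdot-\zeta|^2)$. By Lemma~\ref{lem:pool}, this is continuous in $\mu$ for the Wasserstein distance $W_2$, and positive unless $\mu$ is a point mass. For a given coupling, the best path is $a(s)=\EE[\zeta\mid\chi>s]$. Substituting $\upsilon=e^{-\chi}$ gives
\begin{equation}\label{eq:nested}
\Pool(\mu)=\frac12\inf\int_0^1\Var(\zeta\mid\upsilon<r)\dd r .
\end{equation}
The infimum is over couplings of $\mu$ with a uniform variable $\upsilon$ on $[0,1]$, and $\Var$ is the trace of the covariance. For a single $r$, this is the least trimmed squares problem of \citet{Rousseeuw}. Here all trimming levels occur, and the retained sets must be nested.

For a randomized policy $\gamma$, let $\mu_t^\gamma$ be the $\PP^\gamma$-law of the average action $\bar u_t=t^{-1}\int_0^tu_s\dd s$.

\begin{lemma}\label{lem:initial}
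Under Assumption~\ref{ass:quadratic}, let $0<\delta\le t\le1\wedge T$, and let $\gamma\in\cU_\delta$ satisfy $J(\gamma)\le\Vr+\varepsilon$. Then
\[
W_2\bigl(\Law(\zeta_\xi^\gamma),\mu_t^\gamma\bigr)\le C\bigl(t^{1/4}+(\varepsilon/\delta)^{1/2}\bigr).
\]
\end{lemma}

\begin{proof}
Fix $r\in[\delta,t]$, and construct $\gamma^\flat$ and $\bP$ with $r$ in place of $\delta$. Replace the action of $\gamma^\flat$ on $[0,r]$ by $\zeta=\zeta^{\gamma^\flat}_{\xi^\flat}$. The resulting cost is at least $\Vr$. Hence Proposition~\ref{prop:short} and \eqref{eq:projection} give
\[
\bE\int_0^r|u_s-\zeta|^2\dd s\le2\varepsilon+Cr^{3/2}.
\]
By Jensen's inequality,
\begin{equation}\label{eq:dyadic}
\bE|\bar u_s-\zeta|^2\le C(\varepsilon/r+\sqrt r),\qquad r/2\le s\le r .
\end{equation}
The same bound therefore holds for $\bE|\bar u_s-\bar u_r|^2$. It also holds under $\PP^\gamma$, because $\EE|M_r-\bM_r|\le Cr$ by \eqref{eq:start} and \eqref{eq:D}. Summing the square roots over the values $r=t,t/2,\ldots$ that are at least $\delta$, we get
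\[
\|\bar u_t-\bar u_\delta\|_{L^2(\PP^\gamma)}\le C\bigl(t^{1/4}+(\varepsilon/\delta)^{1/2}\bigr).
\]
Finally, use \eqref{eq:dyadic} with $s=r=\delta$. There $\zeta=\zeta_\xi^\gamma$ and $\bar u_\delta$ are functions of $\xi$, which has the same law under $\bP$ and $\PP^\gamma$.
\end{proof}

\begin{theorem}\label{thm:quadratic}
Consider a sequence of models satisfying Assumptions~\ref{ass:main} and~\ref{ass:quadratic}, with the same $K,T,U,n$ and dimensions, and with $\Lambda_j\to\infty$. Suppose that there is a probability $\mu$ on $U$ such that
\begin{equation}\label{eq:initiallaw}
\lim_{t\downarrow0}\limsup_{j\to\infty}W_2(\mu_t^{\gamma^j},\mu)=0
\end{equation}
for all randomized policies $\gamma^j$ with $\sup_j\Lambda_j(J_j(\gamma^j)-\Vr_j)<\infty$. Then $\liminf_j\Lambda_j(V_j-\Vr_j)\ge\Pool(\mu)$. If $\mu(\Int U)=1$, then
\[
\lim_{j\to\infty}\Lambda_j(V_j-\Vr_j)=\Pool(\mu).
\]
\end{theorem}

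\begin{proof}
Let $\delta_j=3\log\Lambda_j/\Lambda_j$. Suppose that $\gamma^j\in\cU_{\delta_j}$ and that $\Lambda_j(J_j(\gamma^j)-\Vr_j)$ is bounded. Since $\Lambda_j\delta_j\to\infty$, Lemma~\ref{lem:initial} and \eqref{eq:initiallaw} show that $\Law(\zeta_\xi^{\gamma^j})\to\mu$. By \eqref{eq:projection} and Lemma~\ref{lem:pool}, $\liminf_j\Pool(e^{\gamma^j})\ge\Pool(\mu)$. If $\mu(\Int U)=1$, equality holds in \eqref{eq:projection} with probability tending to one, so $\Pool(e^{\gamma^j})\to\Pool(\mu)$.

For the lower bound, apply this to policies that attain the first infimum in \eqref{eq:main} within $\delta_j^{3/2}$. For the upper bound, apply it to policies that attain the second infimum within $\delta_j^{3/2}$, and insert them in the first.
\end{proof}

We next solve \eqref{eq:nested} in several cases.

\begin{proposition}\label{prop:values}
\begin{enumerate}[label=(\roman*),leftmargin=*]
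\item If $\mu$ has a radial nonincreasing density and $q$ is the quantile function of $|\zeta|$, then $2\Pool(\mu)=\int_0^1q(s)^2\log(1/s)\dd s$.
\item If $\mu$ is uniform on the unit sphere of $\R^p$, then for $p=1,2,3$ the value of $2\Pool(\mu)$ is, respectively,
\[
2\log2-1,\qquad1-\int_0^1\Bigl(\frac{\sin\pi r}{\pi r}\Bigr)^2\dd r,\qquad\frac23 .
\]
\item If $\mu$ is a centered law on $[-R,R]$ with variance $w$, then
\begin{equation}\label{eq:bounds}
(R^2+w)\log\Bigl(1+\frac w{R^2}\Bigr)-w\le2\Pool(\mu)\le(2\log2-1)R^2 .
\end{equation}
The lower bound is attained by the centered law on $\{-w/R,R\}$, and the upper bound by the centered law on $\{-R,R\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $A$ be an event of probability $r$.

(i) Among balls of a given radius, the centered one has the largest $\mu$-mass. Hence $\EE[|\zeta-a|^2\ind_A]\ge\int_0^rq(s)^2\dd s$ for every $a$. The coupling $|\zeta|=q(\upsilon)$, with $a=0$, gives equality for all $r$. Divide by $r$ and integrate.

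(ii) We have $\Var(\zeta\mid A)=1-|\EE[\zeta\mid A]|^2$. By rotation invariance, the largest possible value of $|\EE[\zeta\mid A]|$ is the mean of the upper $r$-tail of the first coordinate. These tails are nested. Their means are $\min\{1,(1-r)/r\}$, $\sin(\pi r)/(\pi r)$ and $1-r$ for $p=1,2,3$. Integration gives the stated values.

(iii) We have $\EE[\zeta^2\ind_A]\ge w-R^2(1-r)$ and $|\EE[\zeta\ind_A]|=|\EE[\zeta\ind_{A^c}]|\le R(1-r)$. Therefore
\[
r\Var(\zeta\mid A)\ge\bigl(w-R^2(1-r)/r\bigr)^+ .
\]
Dividing by $r$ and integrating gives the lower bound. Equality holds for all $r$ if $\zeta=R$ on $\{\upsilon\ge R^2/(R^2+w)\}$ and $\zeta=-w/R$ elsewhere.

For the upper bound, let $q$ now be the quantile function of $\zeta$. Averaging the couplings $\zeta=q(\upsilon)$ and $\zeta=q(1-\upsilon)$ gives
\[
2\Pool(\mu)\le Q(q):=\frac12\int_0^1\bigl[\Var(q(\upsilon)\mid\upsilon<r)+\Var(q(1-\upsilon)\mid\upsilon<r)\bigr]\dd r .
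\]
The functional $Q$ is convex, and $q$ is a mixture of the steps $q_t=R\operatorname{sign}(\cdot-t)$, $0\le t\le1$. Direct integration yields
\[
Q(q_t)=R^2\bigl[-2t\log t-2(1-t)\log(1-t)-4t(1-t)\bigr].
\]
This is concave in $t$ and symmetric about $1/2$, so its maximum is $(2\log2-1)R^2$. The two bounds coincide when $w=R^2$.
\end{proof}

Assigning roles independently of the arrival time gives the coefficient $\frac12\Var(\zeta)$. For a fair binary split, the optimal order reduces it by the factor $2\log2-1\approx0.386$. The first half of the arrivals all take one role, and the waiting action moves toward the other.

\section{Examples}\label{sec:examples}

In the examples, polynomial coefficients are smoothly cut off outside a neighbourhood of the bounded set of values that their arguments can reach.

\subsection{A prescribed law of initial actions}

Let $U\subset\R^p$ be compact and convex, and let $\mu(\Int U)=1$. Take $T=2$ and the state $(Z,S)$, where $Z_t=\int_0^{t\wedge1}u_s\dd s$ and $S_t=W_t$ is a hidden signal. There is no clock. A single channel has intensity $\Lambda+\sqrt\Lambda\tanh S_t$, with $\Lambda\ge1$. Let $\varphi(z)=e^{i\langle\cdot,z\rangle}$, viewed in the $L^2$ space of the standard Gaussian measure, and let $m_*=\int\varphi\dd\mu$. For a fixed cost $f_1$ satisfying Assumption~\ref{ass:main}, set
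\[
J(\gamma)=\EE^{\PP^\gamma}\Bigl[\frac12\int_0^1|u_t|^2\dd t-\frac12|Z_1|^2+\int_1^2f_1(S_t,u_t)\dd t\Bigr]+|m_T-m_*|^2 .
\]
The first stage is a smooth relative of Example~3.3 in \citet{Ruda}.

\begin{proposition}\label{prop:prescribed}
In this model, $\Lambda(V-\Vr)\to\Pool(\mu)$ as $\Lambda\to\infty$. In particular, the order $1/\Lambda$ in Theorem~\ref{thm:main} is sharp.
\end{proposition}

\begin{proof}
The physical law of $(S,Y)$ does not depend on the control. The terms other than $f_1$ sum to
\[
J_1(\gamma)=\frac12\EE^{\PP^\gamma}\int_0^1|u_t-Z_1|^2\dd t+|m_T-m_*|^2 .
\]
This vanishes if $u$ is constant on $[0,1]$, with a value drawn from $\mu$ by the coin. Such a choice places no restriction on the later control. Hence $J_1(\gamma)\le J(\gamma)-\Vr$. If this tends to zero, the characteristic function of $Z_1\in U$ converges in $L^2$ to that of $\mu$, so the law of $Z_1$ converges to $\mu$. Also $\EE^{\PP^\gamma}|\bar u_t-Z_1|^2\le2J_1(\gamma)/t$ for $t\le1$. Thus \eqref{eq:initiallaw} holds, and Theorem~\ref{thm:quadratic} applies.
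\end{proof}

\subsection{Variance feedback beyond the coercivity threshold}

Consider the example in Section~5 of \citet{XY}, with their parameter $\beta=0$ and with early activation switched off. Fix $0<t_0<t_1<T$, $0<\vartheta<1$, $0<\kappa<\lambda_0$ and $U=[-R,R]$ with $R\ge1$. The state is $S_t=W_{t\wedge t_0}$ and $Z_t=\int_0^{t\wedge t_0}u_s\dd s$. The informative channel and the cost are
\begin{gather*}
\lambda_1(t)=\ind_{[t_0,t_1)}(t)\bigl[\lambda_0+\kappa\tanh\Var_{\PP^\gamma}(Z_t)\bigr](1+\vartheta\tanh S_t),\\
J(\gamma)=\EE^{\PP^\gamma}\Bigl[\int_0^{t_0}\frac12u_t^2\dd t+\int_{t_1}^T\Bigl(\frac12u_t^2-u_t\tanh S_t\Bigr)\dd t\Bigr].
\end{gather*}
We add a clock of rate $c_0$. The early actions are then independent of $W$, so the additional early term $-u_tS_t$ in their cost has mean zero and has been omitted. Assumption~\ref{ass:main} holds with $\varphi=(z,z^2)$.

Let $\cR(l)$ be the least cost on $[t_1,T]$ when the bracket in $\lambda_1$ is replaced by a constant $l>0$. The number $N$ of informative arrivals is sufficient for $S_{t_0}$, so
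\[
\cR(l)=-\tfrac12(T-t_1)\,\EE_l\bigl[\EE_l[\tanh S_{t_0}\mid N]^2\bigr],
\]
where $\EE_l$ is the corresponding physical expectation. Lemma~5.1 of \citet{XY} states that $\cR\in C^2((0,\infty))$ and $\cR'<0$. They show that $V=\cR(\lambda_0)$ when there is no clock. Their coercivity condition reads $2\kappa t_0|\cR'(\lambda_0)|<1$. The reverse inequality holds when $T-t_1$ is large.

\begin{proposition}\label{prop:variance}
Suppose that $2\kappa t_0|\cR'(\lambda_0)|>1$ and $R^2t_0>T-t_1$. Let $w_*$ be the smallest minimizer on $[0,R^2]$ of
\[
g(w)=\tfrac12t_0w+\cR\bigl(\lambda_0+\kappa\tanh(t_0^2w)\bigr).
\]
Then $0<w_*<R^2$, $\Vr=g(w_*)<\cR(\lambda_0)$, and
\begin{equation}\label{eq:variance}
\lim_{c_0\to\infty}c_0(V-\Vr)=\frac12\Bigl[(R^2+w_*)\log\Bigl(1+\frac{w_*}{R^2}\Bigr)-w_*\Bigr]>0 .
\end{equation}
\end{proposition}

\begin{proof}
Put $\Psi(v)=\cR(\lambda_0+\kappa\tanh v)$. The first hypothesis gives $g'(0)<0$. The second gives $g(R^2)>0\ge g(0)$. Hence every minimizer $w$ is interior and satisfies $\Psi'(t_0^2w)=-1/(2t_0)$.

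Let $\gamma\in\cU_0$. Under $\PP^\gamma$, the variable $\zeta=Z_{t_0}/t_0$ is a function of the label. Set $w=\Var\zeta$ and $v_\gamma=t_0^2w$. Let $\Psi_\gamma(v)$ be the cost of $\gamma$ on $[t_1,T]$ when the variance in $\lambda_1$ is frozen at $v\in\R$. Then $\Psi_\gamma\ge\Psi$, and
\begin{equation}\label{eq:decomp}
J(\gamma)=g(w)+\frac{t_0}2(\EE\zeta)^2+\frac12\EE^{\PP^\gamma}\int_0^{t_0}|u_t-\zeta|^2\dd t+(\Psi_\gamma-\Psi)(v_\gamma).
\end{equation}
The last three terms vanish for a centered constant early action followed by the optimal final action. Thus $\Vr=g(w_*)$.

The physical law of $Z$ does not depend on the frozen flow, so $\partial F^\gamma=0$. If $Z$ starts at $z_0$ near zero, a given label contributes the moments $(z_0+t_0\zeta,(z_0+t_0\zeta)^2)$ at all times in $[t_0,T]$. For a direction $\dot m$ that is constant on $[t_0,t_1)$, we have
\[
\partial L^\gamma(m^\gamma)\dot m=\Psi_\gamma'(v_\gamma)\bigl(\dot m^{(2)}-2t_0(\EE\zeta)\dot m^{(1)}\bigr).
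\]
Differentiating in $z_0$ and using \eqref{eq:H}, we obtain, up to a term independent of $a$,
\begin{equation}\label{eq:Hvariance}
H_\xi^\gamma(a)=\tfrac12a^2+2t_0\Psi_\gamma'(v_\gamma)(\zeta-\EE\zeta)\,a .
\end{equation}

The function $\Psi_\gamma-\Psi$ is nonnegative on $\R$. Its second derivative is bounded uniformly in $\gamma$, by Lemma~\ref{lem:frozen}. Hence $|(\Psi_\gamma-\Psi)'|^2\le C(\Psi_\gamma-\Psi)$. Take any minimizing sequence, and pass to a subsequence along which the law of $\zeta$ converges to some $\mu$. By \eqref{eq:decomp}, $\mu$ is centered, its variance minimizes $g$, and $2t_0\Psi_\gamma'(v_\gamma)\to-1$. Then \eqref{eq:Hvariance} gives $e^\gamma(a)=\frac12|a-\zeta|^2+o(1)$ uniformly, so $\Pool(e^\gamma)\to\Pool(\mu)$.

The lower bound in \eqref{eq:bounds} increases with $w$. Thus the constant $\mathfrak c$ of Corollary~\ref{cor:clock} is at least the right-hand side of \eqref{eq:variance}. For the reverse inequality, take the optimal policy whose early action has the centered law on $\{-w_*/R,R\}$. Its regret is exactly $\frac12|a-\zeta|^2$, and Proposition~\ref{prop:values}(iii) applies.
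\end{proof}

With a coin, every centered law on $U$ with variance $w_*$ is optimal. The clock distinguishes between them. The symmetric split $\pm\sqrt{w_*}$ has pooling cost $(\log2-\frac12)w_*$. This is strictly larger than \eqref{eq:variance}, because $(1+x)\log(1+x)/x$ is strictly increasing. It is better to send a minority of early arrivals to an extreme action.

\subsection{A large total intensity is not sufficient}

The last example shows that the uniform bounds on $h_k$ cannot be replaced by a lower bound on the total intensity. Take $T=3$, $U=\{-1,1\}$ and a clock of rate $c_0$. The state starts at zero, is constant after time $1$, and satisfies
\[
\mathrm dZ_t=u_t\dd t,\qquad\mathrm dX_t^\pm=\ind_{\{u_t=\pm1\}}\dd W_t^\pm,\qquad\mathrm dS_t=\mathrm dW_t^0,\qquad t<1,
\]
with independent Brownian motions. The informative channel and the cost are
\begin{gather*}
\lambda_1(t)=\ind_{[1,2)}(t)\bigl(1+\tanh S_t+c_0\sin^2X_t^+\sin^2X_t^-\bigr),\\
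J(\gamma)=\bigl(\EE^{\PP^\gamma}Z_1\bigr)^2-\EE^{\PP^\gamma}\int_2^3u_t\tanh S_t\dd t .
\end{gather*}
For each $c_0$, Assumption~\ref{ass:main} holds, but with a constant $K$ that grows with $c_0$.

\begin{proposition}\label{prop:counter}
In this model the total intensity is at least $c_0$, and $\liminf_{c_0\to\infty}(V-\Vr)>0$.
\end{proposition}

\begin{proof}
All expectations in this proof are physical. Given $S_1$, let $N_r$ be Poisson with mean $1+\tanh S_1+r$, and put $\psi(r)=\EE|\EE[\tanh S_1\mid N_r]|$. Adding independent counts loses information, so $\psi$ is nonincreasing. We have $\psi(0)>0$, since $\EE[\tanh S_1\ind_{\{N_0=0\}}]<0$. Also $\psi(r)\to0$ as $r\to\infty$, because Poisson laws whose large means differ by a bounded amount merge in total variation. Fix $r_0$ with $\psi(r_0)\le\psi(0)/2$.

A fair coin can select $u\equiv1$ or $u\equiv-1$ on $[0,1]$. Then one of $X^\pm$ vanishes, and so $\Vr\le-\psi(0)$.

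Now let $\pi$ be pure. Its control on $[0,1]$ is a function of the clock. Let $s_\pm$ be the times spent at $\pm1$ during this interval. Given the clock, $X_1^+$, $X_1^-$ and $S_1$ are independent centered Gaussian variables with variances $s_+$, $s_-$ and $1$. Put $\Sigma=c_0\sin^2X_1^+\sin^2X_1^-$. Revealing $\Sigma$ and the clock to the controller can only help, and the informative count is then sufficient for $S_1$. Hence
\begin{equation}\label{eq:counter}
J(\pi)-\Vr\ge(\EE Z_1)^2+\psi(0)-\EE\psi(\Sigma)\ge(\EE Z_1)^2+\tfrac12\psi(0)\,\PP^\pi(\Sigma\ge r_0).
\end{equation}

The event $A=\{\tau>1/(4c_0)\}$ has probability $e^{-1/4}>3/4$ when $c_0\ge1$. The waiting path uses one of the two actions for at least half of $[0,1/(4c_0)]$. By symmetry, we may assume that $s_+\ge1/(8c_0)$ on $A$. Let $A'=A\cap\{s_-\ge1/8\}$ and $p=\PP^\pi(A')$. Since $Z_1=1-2s_-$,
\[
\EE Z_1\ge\tfrac34\bigl(\tfrac34-p\bigr)-\bigl(\tfrac14+p\bigr)=\tfrac5{16}-\tfrac74p .
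\]
Thus either $\EE Z_1\ge1/8$ or $p\ge1/10$.

We have $\Sigma\ge r_0$ whenever $\pi\sqrt{r_0/c_0}\le X_1^+\le\pi/2$ and $\pi/6\le X_1^-\le\pi/2$. On $A'$ and for large $c_0$, these two intervals, after division by the standard deviations, have length at least one and left endpoints bounded independently of $c_0$. Their joint conditional probability is therefore bounded below by a positive constant. In both cases, \eqref{eq:counter} is bounded away from zero, uniformly in the policy and in large $c_0$.
\end{proof}

\section{Conclusion}

For the smooth bounded models of Assumption~\ref{ass:main}, a private coin is useful only before the first arrival. Its value is $O(1/\Lambda)$ uniformly in the base rates, and Theorem~\ref{thm:main} determines it up to $O((\log\Lambda/\Lambda)^{3/2})$ through the pooling cost of the initial Hamiltonian. This gives an exact limit for an added clock. It also gives one for quadratic Hamiltonians whose nearly optimal policies have a common limiting law of interior initial actions. We do not claim that the error term is optimal.

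The examples show that the order $1/\Lambda$ is attained, and that the pooling cost selects among policies that are equally good under randomization. Without a uniform bound on the state dependence of the intensities, the value of the coin need not tend to zero.

\end{document}
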